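# Learning Sparse CP-nets for Recommendation: Lower Bounds on the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

CP-nets can be learnt from a sales history and then used to recommend values in a configurator. For acyclic CP-nets with $n$ attributes, bounded domains and a bounded number $k$ of parents, Gimenez and Mengin showed that $O(\log n)$ examples suffice to approach the mean code length of the target. Their experiments measure another quantity, the accuracy of the recommendations when attributes are assigned in random order. We show that the logarithmic bound does not extend to this quantity.

For every fixed $k\ge2$ and every small enough fixed tolerance, the worst-case sample complexity of finding a $k$-parent acyclic CP-net that recommends almost as well as the target is $\Theta(n\log n)$. Extra edges help little. For all constants $K\ge2$ and $\alpha>0$, and a small enough tolerance, $n^{1-\alpha}$ examples are needed even if the target has two parents per attribute and the output may be any acyclic CP-net with at most $Kn$ edges. Both lower bounds hold for Boolean attributes, with unlimited computation, and under the usual assumption that preferred alternatives are at least as likely to be sold. In contrast, $O(\log n)$ examples suffice when $k=1$, or when the recommender need not be a CP-net.

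## 1 Introduction

A product configurator lets a customer choose the attributes of a product one at a time, and suggests a value at each step. Acyclic conditional preference networks (CP-nets) suit this task. They are compact when attributes have few parents, and the Forward Sweep procedure completes a partial choice in linear time [Boutilier et al., 2004].

Gimenez and Mengin [2024] learn such a model from past sales by minimizing a description length. They prove that a number of examples logarithmic in the number $n$ of attributes suffices to approach the normalized mean code length of the target. They then evaluate their models by the accuracy of the recommendations in simulated sessions.

These two criteria use a CP-net differently. The code length tests each table on the true values of the parents. During a session, a table is also applied to values that the sweep has guessed. In this article, we ask whether any learner can obtain a logarithmic guarantee for the second criterion. With the tolerance, the confidence, the domain size and the number $k$ of parents fixed, our contributions are:

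- a lower bound of $n^{1-\alpha}$ examples for learners that return an acyclic CP-net with at most $Kn$ edges, for two-parent targets and a tolerance depending on $K$ and $\alpha$;
- a tight bound of $\Theta(n\log n)$ for learners that return an acyclic CP-net with at most $k$ parents, for every $k\ge2$ and small enough tolerance;
- upper bounds of $O(\log n)$ for $k=1$ and for unrestricted recommenders.

## 2 Related work

Fargier et al. [2018] introduced the learning of lexicographic preference trees from sales histories, and Fargier et al. [2022] proved a logarithmic sample complexity for a loss based on ranks. The closest result to ours is Proposition 1 of Gimenez and Mengin [2024]. It states that $O\big(d^{2k}\epsilon^{-2}(\ln\frac1\delta+k\ln(d(n+1)))\big)$ examples suffice for the code length of CP-nets with domains of size at most $d$. To our knowledge, recommendation accuracy has only been studied experimentally in this setting [Fargier et al., 2020]. The bounds of Alanazi et al. [2020] concern learning from swap comparisons.

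The gap between training on true inputs and running on guessed ones is familiar in imitation learning [Ross and Bagnell, 2010]. Rohatgi et al. [2025] and Jiang et al. [2026] study how it amplifies misspecification. Joshi et al. [2025] and Hanneke et al. [2026] study the additional examples needed when the intermediate steps of a generator are hidden. In our setting, every attribute of every example is observed. The obstacle is the requirement that the output be a sparse CP-net. Separations between proper and improper learning are known for other classes [Daniely and Shalev-Shwartz, 2014].

Our proofs borrow several ideas. Hiding a bit in a parity whose wires are partly revealed comes from private circuits [Ishai et al., 2003]. Section 5.3 uses the second moment method on trees [Lyons, 1992] and an argument akin to the symmetrization of channels [Blackwell et al., 1960]. Section 5.4 uses cascades of expanders [Spielman, 1996], stopping sets [Di et al., 2002], a Peierls-type count of connected sets, and the idea of storing $\log n$ bits in the choice of one wire [Lupanov, 1958].

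## 3 Background

**Combinatorial domain.** There are $n$ attributes, each with at most $d$ values. An *alternative* $x$ gives a value to every attribute, and $x[S]$ is its restriction to a set $S$.

**CP-nets.** A CP-net $\phi$ gives each attribute $X$ a set of parents $Pa(X)$. For each instantiation $u$ of the parents, it gives a linear order on the values of $X$, whose best element is $Pref(X,u)$. All CP-nets in this article are acyclic, and $\text{CP-net}^k$ is the class of those with at most $k$ parents per attribute. An *improving swap* moves one attribute to a better value given its parents. Improving swaps generate a partial order $\succ_\phi$.

A Boolean circuit can be read as a CP-net. Each gate is an attribute, its parents are its inputs, and its preferred value is the value it computes.

**Forward Sweep.** Given $x$ and a set $S$ of *revealed* attributes, the sweep builds an alternative $y$ in topological order. It sets $y[X]=x[X]$ if $X\in S$, and $y[X]=Pref(X,y[Pa(X)])$ otherwise. For $X\notin S$, the *recommendation* is $y[X]$. The *status* of an attribute is whether it is revealed.

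**Code length.** The code length of $x$ is the number of attributes $X$ with $x[X]\ne Pref(X,x[Pa(X)])$.

**Example 1.** *Let $A$ and $B$ prefer $0$, and let $C$ prefer $A\oplus B$. For $x=(1,0,1)$, the code length counts only $A$. Yet when only $B$ is revealed, the recommendation for $C$ is also wrong.*

## 4 Learning CP-nets for recommendation

We keep the statistical model of Gimenez and Mengin [2024]. An *instance* consists of a target CP-net $\phi$ and a distribution $p$ that is non-increasing along some linear order extending $\succ_\phi$. Equivalently, no improving swap decreases $p$: one can then sort the alternatives by probability and break ties with a linear extension of $\succ_\phi$.

We also keep their experimental protocol. In a *session*, an alternative $x$ is drawn from $p$ and its attributes are revealed in uniformly random order. A recommendation is made for each attribute just before it is revealed. Let $\mathrm{err}_p(\psi)$ be the expected fraction of wrong recommendations made by $\psi$.

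A learner receives $m$ independent examples from $p$ and returns a recommender $\psi$. It may be randomized and use unlimited time. Its *excess error* is
$$\mathrm{err}_p(\psi)-\mathrm{err}_p(\phi).$$

We generate the order by giving the attributes independent uniform times in $[0,1]$. If $X$ has time $t$, the other attributes are revealed before it independently with probability $t$. We call this *rate* $t$. The probability that $X$ precedes $r$ given attributes is $1/(r+1)$.

## 5 Theoretical results

We first give the upper bounds. We then describe a construction of instances, from which we derive the two lower bounds.

### 5.1 Upper bounds on the sample complexity

Let $\lambda=d^k\ln d+k\ln(n+1)$. Recommendations depend only on parents and preferred values. There are at most $e^\lambda$ choices of these for each attribute, so $\text{CP-net}^k$ defines at most $e^{n\lambda}$ recommenders.

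**Proposition 1.** *For targets in $\text{CP-net}^k$, excess error at most $\epsilon$ can be reached with probability $1-\delta$:*

1. *by a member of $\text{CP-net}^k$, from $O((n\lambda+\ln\frac1\delta)/\epsilon^2)$ examples;*
2. *if $k=1$, by a member of $\text{CP-net}^1$, from $O((\lambda/\epsilon+\ln\frac1\delta)/\epsilon^2)$ examples;*
3. *by a randomized recommender that need not be a CP-net, from $O((\lambda+\ln\frac1\delta)/\epsilon^2)$ examples.*

*Proof.* (1) Minimize the empirical error, and apply Hoeffding's inequality with a union bound.

(2) Let $r=\lceil4/\epsilon\rceil$. The recommendation for $X$ is determined by the parents and tables of $X$ and of its first $r$ ancestors, unless $X$ has more than $r$ ancestors and none of the first $r$ is revealed. Ignoring this case changes the true and empirical errors by at most $\epsilon/4$. There remain at most $ne^{(r+1)\lambda}$ loss functions for single attributes. By Hoeffding's inequality, all are estimated within $\epsilon/4$, so minimizing the empirical error succeeds.

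(3) Simulate one session on each example. Run exponential weights over the members of $\text{CP-net}^k$, updating after each of the $mn$ recommendations. The regret is at most $\sqrt{mn\cdot n\lambda/2}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2], which is $\sqrt{\lambda/(2m)}$ per recommendation.

Let $\psi_i$ be the recommender that starts from the weights reached before session $i$ and keeps updating them during the current session. Given the past, the expected average loss in session $i$ is $\mathrm{err}_p(\psi_i)$. The inequalities of Azuma and Hoeffding give, with probability $1-\delta$,
$$\frac1m\sum_i\mathrm{err}_p(\psi_i)\le\mathrm{err}_p(\phi)+\sqrt{\frac{\lambda}{2m}}+2\sqrt{\frac{\ln(2/\delta)}{2m}}.$$
Return the recommender that uses a uniformly random $\psi_i$ in each session. □

### 5.2 From circuits to sales histories

We want examples that are traces of a circuit on random inputs. Such a distribution is usually not an instance, because an improving swap on an input leads to an inconsistent trace, which must be at least as likely. The following construction removes this difficulty.

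**Schemes.** Let $q=2^L$, and call the elements of $\mathbb F_2^L$ *symbols*. A *scheme* of size $N\ge q^4$, with constants $s,C,w$, consists of:

- a tuple $\sigma=(\sigma_1,\dots,\sigma_s)$ of independent random symbols, which determines an *address* uniformly distributed among $M\le N^2$ values;
- *secrets* $\theta=(\theta_a)$, one per address, uniform on a finite set and independent of each other and of $\sigma$;
- for each $\theta$, a circuit of fan-in at most $k$ on a fixed set of at most $CN$ gates. Its inputs are the bits $[\sigma_i\ne b]$, for $i\le s$ and $b\in\mathbb F_2^L$. It has $w$ output gates, which feed no other gate.

We require that the values of the gates on input $\sigma$ depend on $\theta$ only through the secret at the address of $\sigma$.

**The target.** The Boolean CP-net $\phi_\theta\in\text{CP-net}^k$, where $k\ge2$, has three parts.

1. Each symbol $\sigma_i$ has a *controller*. For every $(u,e)\in\mathbb F_2^L\times\mathbb F_2$, it contains a *block*: a binary OR tree with $\ell=\lceil(2C+10)N/q\rceil$ parentless leaves that prefer $0$. For every symbol $b$, a further binary OR tree, with root $R_b$, combines the $q$ blocks such that $e\ne\langle u,b\rangle$. These upper trees have fewer than $q^2$ gates in total.
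2. The gates of the circuit, except its outputs, are attributes. The input $[\sigma_i\ne b]$ is read from $R_b$ in the $i$-th controller.
3. The remaining $P$ attributes form the *payload*. They are divided as evenly as possible among the outputs, and each has the parents and the table of its output gate.

The first two parts have at most $C'N$ attributes, where $C'\ge1$ depends only on $s$ and $C$. Put $\gamma=\sqrt{N/n}$.

**The ideal distribution.** Let $U_\sigma$ be the set of assignments of the controllers in which every OR gate is at least as large as its parents, and $R_{\sigma_i}=0$ in the $i$-th controller. Such an assignment is *clean* if every other root $R_b$ has at least $q^2$ ancestors of value $1$. A clean assignment gives the circuit its correct inputs.

The ideal distribution $\bar p_\theta$ draws $\sigma$, draws a uniform clean member of $U_\sigma$, and evaluates the circuit. Each payload attribute takes the value of its output gate, flipped independently with probability $(1-\gamma)/2$. The values before these flips are called *noiseless*.

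Condition this distribution on the address $a$, with $\theta_a=z$. Let $\mathrm{mis}(\psi,a,z)$ be the expected fraction of the payload on which the recommendation of $\psi$ differs from the noiseless value.

**Lemma 1.** *Consider a scheme for each $n$, with $N\ge\sqrt n$, and a class $\mathcal H$ of CP-nets. Suppose that*
$$E_z[\mathrm{mis}(\psi,a,z)]\ge\eta\quad\text{for all }\psi\in\mathcal H\text{ and all addresses }a.\tag{1}$$
*Suppose also that $\gamma\le\eta/(32C')$, $\eta q\to\infty$ and $\eta M\to\infty$. Then, for large $n$, every learner with outputs in $\mathcal H$ and at most $M/2$ examples has excess error above $\gamma\eta/40$, with probability at least $1/2$, on some instance whose target is one of the $\phi_\theta$.*

The condition on $\gamma$ implies that $P\ge n/2$. It also implies that each payload attribute takes each value with probability at least $1/4$, given all other attributes.

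*Proof.* We first show that $\bar p_\theta$ is close to a distribution that forms an instance with $\phi_\theta$.

*Unclean assignments are rare.* Let $g\ge2^\ell$ be the number of assignments of a block in which every gate is at least as large as its parents. The $i$-th controller has at least $g^q$ admissible assignments, since $q$ blocks do not feed $R_{\sigma_i}$.

Suppose that $R_b$, with $b\ne\sigma_i$, has fewer than $q^2$ ancestors of value $1$. The assignment is then determined by these ancestors, the upper gates, and the $q/2$ blocks that feed neither $R_b$ nor $R_{\sigma_i}$. This leaves at most $(O(N))^{q^2}g^{q/2}$ possibilities. As $q^2\le\sqrt N$, the unclean fraction of $U_\sigma$ is at most
$$sq\,(O(N))^{q^2}\,2^{-\ell q/2}\le2^{-(C+4)N}.$$

*Construction of the instance.* Let $\nu_\sigma$ be the ideal law of the payload given $\sigma$, and let $\tau=8^N2^{-P}$. Give an alternative the weight

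- $\tau$, if its controllers form an unclean member of $U_\sigma$;
- $\min(\nu_\sigma(\text{payload}),\tau)$, if they form a clean member and the circuit is correctly evaluated;
- $0$, otherwise.

No improving swap decreases this weight. Starting in $U_\sigma$, an improving swap in a controller turns a $1$ into a $0$ and stays in $U_\sigma$. If the result is unclean, it has the maximal weight $\tau$. If it is clean, so was the starting point, and the weight is unchanged. Outside the controllers, swaps do not affect the weight of an unclean alternative. In a clean alternative of positive weight, they can only correct a payload attribute, which increases $\nu_\sigma$.

Normalize these weights and average over $\sigma$, to obtain a distribution $p_\theta$. Then $(\phi_\theta,p_\theta)$ is an instance.

The total unclean weight is at most $|U_\sigma|\,2^{-(C+4)N}2^{CN+P}\tau=2^{-N}|U_\sigma|$. The mass of $\nu_\sigma$ removed by the cap $\tau$ is at most
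$$\frac1\tau\sum\nu_\sigma^2=\frac{(1+\gamma^2)^P}{8^N}\le(e/8)^N.$$
Hence $p_\theta$ and $\bar p_\theta$ are at total variation distance $O(2^{-N})$. We may therefore draw the sample from $\bar p_\theta$, at a cost of $o(1)$ in probability.

*The learner.* Draw $\theta$ at random, and condition on the sample and on the output $\psi$. At least $M/2$ addresses have not occurred, and their secrets are still independent and uniform. The sum of $\mathrm{mis}(\psi,a,\theta_a)$ over these addresses has mean at least $\eta M/2$, and its variance is at most its mean. By Chebyshev's inequality, the average of $\mathrm{mis}(\psi,a,\theta_a)$ over all addresses is at least $\eta/4$, with probability $1-o(1)$.

*The target.* The sweep of $\phi_\theta$ always gives $R_{\sigma_i}$ the value $0$. It gives any other $R_b$ the value $1$ as soon as an ancestor of value $1$ is revealed. When all inputs are right, every gate is right. So a payload recommendation differs from the noiseless value with probability at most $sq/(q^2+1)\le\eta/8$.

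Departing from the noiseless value raises the probability of error by $\gamma$. The attributes outside the payload form a fraction at most $C'\gamma^2$ of all attributes. The excess error under $\bar p_\theta$ is thus at least
$$\frac\gamma2\Big(\frac\eta4-\frac\eta8\Big)-C'\gamma^2\ge\frac{\gamma\eta}{32}.$$
Since $\gamma\eta\ge\gamma^2\ge1/N$, it exceeds $\gamma\eta/40$ under $p_\theta$. This holds with probability $1-o(1)$ for a random $\theta$, hence also for some fixed $\theta$. □

### 5.3 Sparse CP-nets need almost linearly many examples

In our first lower bound, the learner may use many more edges than the target, and may distribute them freely.

**Proposition 2.** *For every $\alpha\in(0,1)$ there are $c,\beta>0$ such that the following holds for all large $n$ and all integers $2\le K\le\beta\ln n$. Suppose that a learner receives at most $n^{1-\alpha}$ examples and returns an acyclic CP-net with at most $Kn$ edges. Then, on some Boolean instance with target in $\text{CP-net}^2$, its excess error is above $c^K$ with probability at least $1/2$.*

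*Proof.* The address is a tuple of four uniform symbols, so $M=q^4$. Let $h=\lceil\alpha L\rceil$, $H=4L+h$ and $N=2^H$. The circuit is a complete binary XOR tree of depth $H$, whose root is the only output. Each node $u$ at depth $h$ has $M$ leaves below it, one per address. The secret $\theta_a$ has one bit $\theta_{a,u}$ for each such $u$, and the leaf $(u,a)$ computes $\theta_{a,u}\wedge[\sigma=a]$. This takes at most $5N$ binary gates.

To verify (1), fix an address and call its leaves *active*. They carry independent uniform bits. Fix $\psi$ and a payload attribute $Y$ whose parent set $Q$ in $\psi$ has size at most $r=4K$. Assume that $r\le h/2$, and fix a rate $t\in[\alpha/40,\alpha/20]$. We will find two situations that have different root values but that $Y$ cannot tell apart.

*A small subtree.* Start with $T=\{\text{root}\}$. Call a node of $T$ *terminal* if neither of its inputs is in $T$. While some terminal $u$ has an element of $Q$ strictly below it, extend $T$ as follows.

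- If an input of $u$ is in $Q$, add both inputs.
- Otherwise add one input, chosen so that the other has an element of $Q$ below it.

Each step decreases the number of elements of $Q$ strictly below terminals. The final tree therefore has at most $2r$ nodes besides the root, and at most $r+1$ terminals, all at depth at most $r$. Every node of $Q\cap T$ has its sibling in $T$.

*Hidden leaves.* Consider a terminal at depth $j$. Call an active leaf below it *hidden* if no node on the path from that leaf to the terminal is revealed, the terminal excepted. Let $X$ count the hidden leaves.

Two independent uniform active leaves below the terminal share exactly $i$ nodes of these paths with probability $2^{-i-1}$, for $i<h-j$. They coincide with probability $2^{j-h}\le2^{-h/2}$. Since $1-t\ge\max(3/4,4^{-t})$ and $2tH\le h/2$,
$$\frac{E[X^2]}{E[X]^2}\le\sum_{i\ge0}2^{-i-1}(4/3)^i+2^{-h/2}4^{tH}\le\frac52.$$
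So a hidden leaf exists with probability at least $2/5$. By independence, with probability at least $(2/5)^{r+1}(3/4)^{2r}$, every terminal has a hidden leaf and no node of $T\setminus Q$ is revealed. This event does not involve the statuses in $Q$.

*Two worlds.* Fix statuses outside $Q$ for which this event holds, and choose one hidden leaf per terminal. Fix the controllers, the bits of all other leaves, and the noise of the payload outside $Q$.

The terminals now carry independent uniform bits. Every revealed attribute outside $Q$ has a value that is fixed or is determined by the root. The non-payload attributes of $Q\setminus T$ have fixed values.

Split $Q\cap T$ into the set $Q_0$ of left inputs and the set $Q_1$ of right inputs. The root and the left inputs of the branching nodes of $T$ determine the terminals, by a top-down computation. They are as numerous as the terminals, so they are independent and uniform. In particular, the root and the members of $Q_0$ are independent and uniform. The same holds for $Q_1$.

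Given an assignment $\pi$ of $Q\cap T$ and $e\in\{0,1\}$, let *world $e$* be the following event:

- the root has value $e$, and $x[Q_e]=\pi[Q_e]$;
- all payload attributes in $Q$ have value $0$;
- the attributes of $Q_{1-e}$ are unrevealed, and the rest of $Q$ is revealed.

Each world has conditional probability at least $\frac12(t/4)^r$.

We define $\pi$ along a topological order of $\psi$. For $V\in Q_{1-e}$, let $\pi[V]$ be the value that the sweep gives to $V$ in world $e$. This value depends only on revealed values that precede $V$, hence only on entries of $\pi$ already defined.

In both worlds, the sweep assigns $\pi$ to $Q\cap T$ and gives the same values to the rest of $Q$. The recommendation for $Y$ is therefore the same in both, and it differs from the root in one of them.

*Parameters.* Fewer than $n/4$ attributes have more than $4K$ parents, so the argument covers at least half of the payload. Integrating over $t$ gives
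$$E_z[\mathrm{mis}]\ge\frac12\cdot\frac\alpha{40}\Big(\frac25\Big)^{r+1}\Big(\frac34\Big)^{2r}\cdot\frac12\Big(\frac\alpha{160}\Big)^r\ge\eta:=\Big(\frac\alpha{800}\Big)^{4K+1}.$$
Take the largest $L$ such that $\gamma\le\eta/(32C')$. Increasing $L$ by one multiplies $N$ by at most $32$, so $\gamma\ge\eta/(192C')$.

For small $\beta$ and large $n$, we have $\eta\ge n^{-\alpha/20}$ and $N\ge n^{1-\alpha/4}$. Hence $q\ge N^{1/5}\ge n^{3/20}$ and $M\ge N^{1-\alpha/4}/2\ge2n^{1-\alpha}$. Also $h\ge\alpha\log_2q\ge8K$ when $\beta$ is small. Lemma 1 applies, and $\gamma\eta/40\ge c^K$ for a suitable $c$. □

On these instances, the target's code length can be approached with $O(\log n)$ examples at any fixed tolerance. By Proposition 1, so can its accuracy, if the recommender is unrestricted.

### 5.4 Proper learning needs $n\log n$ examples

When the output must lie in the same class as the target, the first bound of Proposition 1 has the right order in $n$.

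**Proposition 3.** *For every $k\ge2$ there are $c,\epsilon_0>0$ such that the following holds for all large $n$. Suppose that a learner receives at most $cn\ln n$ examples and returns a member of $\text{CP-net}^k$. Then, on some Boolean instance with target in $\text{CP-net}^k$, its excess error is above $\epsilon_0$ with probability at least $1/2$.*

Each secret will now be a single bit, fed into a network of parities. A CP-net that alters the network makes an error at the altered gate. One that keeps it makes an error where the secret enters. In both cases, the error reaches the payload with constant probability.

Set $B=5k+5$ and $\kappa=k(2B+2)$. Let $\Delta\ge2\kappa+4$ be a power of $k$, and let $D=\Delta^2$. A *unique neighbor* of a set is a vertex adjacent to exactly one of its elements.

**Lemma 2.** *There is $\rho\in(0,1)$ such that, for arbitrarily large $w$ and every $J\ge1$, some graph with layers $A_0,\dots,A_J$ has the following properties, where $w_j=2^{J-j}w$ and $1\le j\le J$.*

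1. *$A_j$ contains $w_j$ vertices called sums, $|A_{j-1}|=\Delta w_j$, and $|A_J|=w$. All other vertices are called sources.*
2. *The edges join each sum of $A_j$ to $D$ inputs in $A_{j-1}$, at least $\Delta-2$ of which are sources. Each vertex of $A_{j-1}$ is an input of $\Delta$ sums.*
3. *Every $E\subseteq A_{j-1}$ with $|E|\le\rho w_j$ has at least $\Delta|E|/2$ unique neighbors in $A_j$.*
4. *The girth exceeds $2(k+1)(D+1)$.*

*Proof.* We use a standard property of random biregular graphs [Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8]. There is $\rho_0>0$ such that, for all large $r$, some bipartite graph has $\Delta r$ left vertices of degree $\Delta$ and $r$ right vertices of degree $D$, and every left set $E$ with $|E|\le\rho_0r$ has at least $3\Delta|E|/4$ neighbors.

By Hall's theorem, the left side can be partitioned into $r$ groups of size $\Delta$, each adjacent to its own right vertex. Stack such graphs, halving $r$ at each layer, and identify two vertices of each group with right vertices of the preceding graph. This gives properties 1 and 2.

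Take a $(D+\Delta)$-regular bipartite graph $\Gamma$ with the required girth [Erdős and Sachs, 1963]. Properly color the edges of both graphs with $D+\Delta$ colors. Form the graph on pairs in which $(v,i)$ and $(v',i')$ are adjacent when $vv'$ and $ii'$ are edges of the same color. Properties 1 and 2 persist. A cycle projects to a closed non-backtracking walk in $\Gamma$, which gives property 4.

Let $\rho=\rho_0/|\Gamma|$. Given $E$ as in property 3, let $E_i$ be the set of original vertices with at least $i$ copies in $E$. Then $E$ has at least $\sum_i3\Delta|E_i|/4=3\Delta|E|/4$ neighbors in the next layer. They receive $\Delta|E|$ edges from $E$, so at least $\Delta|E|/2$ of them are unique. □

**The network.** Compute the parity of the inputs of each sum by a *chain* of XOR gates of fan-in $k$, called *links*. The first link reads $k$ inputs. Each later link reads the previous link and $k-1$ new inputs. The last link is the sum itself.

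The *nodes* are the sources and the links. The *check* of a link consists of that link and its $k$ inputs. A set of nodes is *null* if its parity vanishes for all values of the sources.

**Lemma 3.** *Every nonempty null set of at most $k+1$ nodes is a check.*

*Proof.* Let $Z$ be such a set. By repeatedly eliminating its last link, write $Z$ as the symmetric difference of the checks of a nonempty set $T$ of links. Call a chain *full* if all its links are in $T$, and *partial* if some but not all are.

A partial chain has two consecutive links of which exactly one is in $T$. The earlier of the two belongs to $Z$. So there are at most $k+1$ partial chains.

Suppose that a full chain exists, and take the last layer that has one. The sum of a full chain in this layer belongs to $Z$ or feeds a partial chain. So this layer has at most $(k+1)(D+1)$ full chains. By the girth bound, their sums and inputs span a forest. One of these chains therefore shares at most one input with the others. It also shares at most one input with each partial chain. At least $\Delta-3-(k+1)>k+1$ of its sources then belong to $Z$, a contradiction.

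Thus $T$ meets at most $k+1$ chains. The edges from the corresponding sums to their inputs form a forest, again by the girth bound. Expanding each sum into its chain shows that the incidence graph between the checks of $T$ and their nodes is a forest. A component with $r$ checks has at least $2+r(k-1)$ leaves, all of them in $Z$. If $|T|\ge2$, this gives $|Z|\ge2k>k+1$. Hence $|T|=1$. □

**The scheme.** Take $J=4L$ and $N=q^4$. The outputs are the sums of $A_J$. There are three kinds of symbols:

- four uniform *row* symbols, which select one of $N$ designated sources in $A_0$;
- a *column* symbol, uniform among the $L$ unit vectors;
- $B$ uniform *seeds* $\xi_1,\dots,\xi_B$.

An address is a row and a column, so $M=NL$. Each secret is one bit, and $\theta_v\in\mathbb F_2^L$ collects the secrets of row $v$.

For each symbol, $O(q^2)$ binary gates compute all its linear forms. A designated source $v$ has a *cell*
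$$c_v=[\text{row}=v]\wedge\langle\theta_v,\text{column}\rangle,$$
which is an AND gate wired to the form indexed by $\theta_v$. For other sources, put $c_v=0$. Every source is computed as
$$v=\Big(c_v\oplus\bigoplus_{i\le B}\langle\mu_{v,i},\xi_i\rangle\Big)\oplus\Big(\bigoplus_{i\le B}\langle\mu'_{v,i},\xi_i\rangle\Big),$$
with fixed vectors $\mu_{v,i},\mu'_{v,i}$. Each bracket is accumulated by at most $B$ binary gates, called the *masks* of $v$. For fixed $w$, the circuit has $O(N)$ gates.

**Lemma 4.** *For large $L$, the vectors can be chosen so that the following holds under the ideal distribution, for every address and secret.*

1. *The inputs of each link are independent and uniform.*
2. *Let $g$ be a link and $Q$ a set of at most $k$ non-payload attributes other than $g$. If $Q\cup\{g\}$ is not a check, then the value of $g$ is uniform and independent of $x[Q]$.*

*Proof.* Consider a nonempty set $Z$ of at most $k+1$ nodes and masks. Suppose that $Z$ is not a check, and that it contains a link or contains no mask. Its parity is an affine function of the seeds. The coefficient of $\xi_i$ is a formal sum of vectors $\mu_{v,i}$ and $\mu'_{v,i}$.

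Suppose that this sum is empty. Write the parity of the nodes of $Z$ as the parity of a set $V$ of sources. For each $v\in V$, the set $Z$ must contain two masks of $v$, to cancel $\mu_{v,i}$ and $\mu'_{v,i}$. The symmetric difference of $V$ and the nodes of $Z$ is null. If $Z$ has no mask, this null set is $Z$. Otherwise it contains a link and has at most $k$ elements. Both cases contradict Lemma 3.

Now draw the vectors independently and uniformly. The $B$ coefficients of $Z$ are then independent and uniform. At least $B-k$ of them vanish with probability at most $2^Bq^{-4k-5}$. There are $O(q^{4k+4})$ sets $Z$, so for some choice of vectors every such parity depends on more than $k$ seeds. This gives statement 1.

For statement 2, each attribute of $Q$ that is neither a node nor a mask is attached to at most one seed. Condition on those seeds, on their controllers, and on the controllers of the address. This fixes those attributes. The parity of $g$ with any subset of the rest of $Q$ remains unbiased, which proves the claim. □

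Fix $\psi\in\text{CP-net}^k$ and an address. Choose one payload attribute for each output, and identify it with that output. A link is *faithful* if $\psi$ gives it its $k$ inputs as parents and their parity as preferred value. A node is *wrong* if the sweep of $\psi$ does not give it its noiseless value.

A *pattern* for $v\in A_i$ is an event that prescribes the status of at most $3D$ attributes. It must prescribe that $v$ is unrevealed, and it may require at most $\kappa$ links in layers after $i$ to be revealed.

**Lemma 5.** *There are a vertex $v\in A_i$ and a pattern $F$ for $v$ with the following properties. All links in layers after $i$ are faithful. With probability at least $4^{-\kappa}/2$ over the secret and $x$, the vertex $v$ is wrong for every revealed set in $F$.*

*Proof.* Suppose first that some link is unfaithful. Take a chain containing one, in the last possible layer. Let $v$ be its sum, $g$ its last unfaithful link, and $Q$ the parent set of $g$ in $\psi$. All network descendants of $g$ are faithful, so they are also descendants of $g$ in $\psi$. Hence none of them is in $Q$.

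Let $F$ reveal $Q$ and the inputs of $v$, and leave $g$ and the later links of its chain unrevealed. On $F$, the vertex $v$ is wrong exactly when the table of $g$, applied to $x[Q]$, misses the noiseless value of $g$.

If $Q\cup\{g\}$ is a check, it must be the check of $g$. The table then differs from the parity, and it misses with probability at least $2^{-k}$ by Lemma 4. Otherwise, the noiseless value of $g$ is uniform given the non-payload part of $Q$. Whatever the noiseless values, the payload part of $Q$ is zero with probability at least $4^{-k}$. So the table misses with probability at least $4^{-k}/2$.

Suppose now that all links are faithful. Let $v$ be the source selected by the address. Let $I$ consist of $v$ and those of its masks and cell that are ancestors of $v$ in $\psi$. Let $Q$ be the set of parents of members of $I$ that lie outside $I$, so $|Q|\le\kappa$. Let $F$ reveal $Q$ and leave $I$ unrevealed.

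On $F$, the value given to $v$ is a function of $x[Q]$. The set $Q$ contains no mask or cell of $v$, and no network descendant of $v$. Flipping the secret therefore flips $x[v]$ and leaves the non-payload part of $x[Q]$ unchanged. Requiring the payload part to be zero gives the bound $4^{-\kappa}/2$. □

The CP-net may try to cancel this error by making other errors on purpose. It must, however, commit to each of them before knowing which later attributes are revealed.

**Lemma 6.** *There are $t_0>0$ and $w$, depending only on $k$, with the following property. Let $v$ and $F$ be as in Lemma 5, and fix $x$ such that $v$ is wrong throughout $F$. At any rate $t\in[t_0/2,t_0]$, some output is unrevealed and wrong with probability at least $\Pr[F]/2$.*

*Proof.* We may assume that $i<J$. A sum is *touched* if some link of its chain is revealed. Let $\mathcal A_j$ be the event that every layer $j'>j$ has at most $\rho w_{j'}$ touched sums. Taking $Dt_0\le\rho/2$, Hoeffding's inequality gives
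$$\Pr[\text{not }\mathcal A_0]\le\sum_{j\ge1}e^{-\rho^2w_j/2}.\tag{2}$$

Define sets $Z_j\subseteq A_j$ backwards from $Z_J=\emptyset$. A sum of $A_{j+1}$ is *blocked* if it is touched or lies in $Z_{j+1}$. A set $E\subseteq A_j$ is *absorbed* if $|E|\le\rho w_{j+1}$ and all its unique neighbors in $A_{j+1}$ are blocked. Let $Z_j$ be the union of the absorbed sets.

On $\mathcal A_j$, the set $Z_j$ is absorbed and $|Z_j|\le\rho w_{j+1}/4$. Indeed, by induction at most $2\rho w_{j+1}$ sums are blocked. By Lemma 2, an absorbed set has size at most $4\rho w_{j+1}/\Delta\le\rho w_{j+1}/4$. The union of two absorbed sets is therefore absorbed, which proves the claim.

*The first error is rarely absorbed.* Suppose that $\mathcal A_0$ holds and $v\in Z_i$. Join vertices at distance at most two, and let $W$ be the component of $v$ in $Z_i\cup\dots\cup Z_J$. A unique neighbor of $W\cap A_j$ in $A_{j+1}$ is also a unique neighbor of $Z_j$. It is therefore touched or in $W$. So $W$ feeds at least $(\Delta/2-1)|W|\ge|W|+\kappa$ touched sums.

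Given $F$, all but at most $\kappa$ sums in later layers are touched independently, each with probability at most $Dt$. At most $(4eD^2)^r$ connected sets of size $r$ contain $v$, and each feeds at most $\Delta r$ sums. For small enough $t_0$,
$$\Pr[\mathcal A_0\text{ and }v\in Z_i\mid F]\le\sum_{r\ge1}\big(4eD^2\cdot2^\Delta\cdot Dt\big)^r\le\frac14.\tag{3}$$

*Errors rarely cancel.* For $j<J$, let $E_j$ be the set of wrong vertices of $A_j$. These vertices are all unrevealed. Call a subset of $A_j$ *even* if it contains an even number of inputs of each unblocked sum of $A_{j+1}$. A *cancellation at $j$* occurs if $\mathcal A_j$ holds, $E_j$ is even and $E_j\not\subseteq Z_j$.

Condition on all statuses outside $A_j$. They determine $\mathcal A_j$, $Z_j$ and the blocked sums. Assume that $\mathcal A_j$ holds, and condition also on the statuses in $Z_j$.

The sets $E\setminus Z_j$, for $E$ even, form a binary linear code. An even set of size at most $\rho w_{j+1}$ is absorbed, so it lies in $Z_j$. Every nonzero codeword therefore has weight above $2r$, where $r=\lfloor\rho w_{j+1}/4\rfloor$.

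List $A_j\setminus Z_j$ in a topological order of $\psi$. In a cancellation, some position is followed by exactly $r$ wrong vertices. Fix a position and expose the statuses up to it. They determine which vertices up to it are wrong. At most one codeword extends this prefix with exactly $r$ further vertices, and those $r$ vertices must all be unrevealed. Hence
$$\Pr[\text{some cancellation}]\le\sum_{j\ge1}\Delta w_j(1-t)^{\lfloor\rho w_j/4\rfloor}.\tag{4}$$

*Conclusion.* The numbers $w_j$ are $w,2w,4w,\dots$, so (2) and (4) tend to zero as $w$ grows, uniformly in $J$ and $t\in[t_0/2,t_0]$. Choose $w$ so that their total is at most $(t_0/2)^{3D}/4\le\Pr[F]/4$.

By (3), with probability at least $\Pr[F]/2$, the events $F$ and $\mathcal A_0$ hold, $v\notin Z_i$, and there is no cancellation. Then $E_i\not\subseteq Z_i$. Whenever $E_j\not\subseteq Z_j$ with $i\le j<J$, some unblocked sum of $A_{j+1}$ has an odd number of wrong inputs. Its chain is faithful and unrevealed, so this sum is wrong, and it lies outside $Z_{j+1}$. Induction yields an unrevealed wrong output. □

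*Proof of Proposition 3.* Fix $t_0$ and $w$ as in Lemma 6. By Lemmas 5 and 6, at each rate in $[t_0/2,t_0]$, one of the $w$ chosen payload attributes is unrevealed and wrong with probability at least
$$c_1=4^{-\kappa-1}(t_0/2)^{3D}.$$
Apply a union bound over these $w$ attributes, average over their choice, and integrate over $t$. Each output has at least $P/(2w)$ payload attributes, so (1) holds with $\eta=c_1t_0/(4w)$. This constant depends only on $k$.

Take the largest $L$ such that $\gamma\le\eta/(32C')$. Then $N=\Theta(n)$, $M=NL=\Theta(n\ln n)$, and $\gamma$ is bounded below by a positive constant. Lemma 1 concludes the proof. □

Together with Proposition 1, this shows that the sample complexity of proper learning is $\Theta(n\log n)$ for fixed $k\ge2$, $d\ge2$, $\epsilon\le\epsilon_0$ and $\delta<1/2$. By the second bound of Proposition 1, the condition $k\ge2$ is necessary.

## 6 Conclusion and perspectives

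A logarithmic sales history suffices to learn a CP-net of bounded in-degree that compresses almost as well as the target. In the worst case, no learner can use such a history to produce a sparse acyclic CP-net that recommends almost as well. For proper learning at small fixed tolerance, the required size jumps from $O(\log n)$ to $\Theta(n\log n)$ between one and two parents.

Our instances are artificial and our tolerances are very small, so these results do not predict the behavior of real sales histories. The optimal dependence on the tolerance remains open. The lower bounds do not cover dense CP-nets or clusters of CP-nets. Finally, the unrestricted recommender of Proposition 1 takes exponential time, and we do not know whether an efficient one can match its guarantee.
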